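# The Smallest Angle Correction for Yee's Scheme on the Fourteen Bravais Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** To apply Yee's scheme and its FFT-based eigensolver to an oblique lattice, one corrects the lattice angles until the lattice fits a rectangular grid. Rounding gives a correction $O(h)$, where $h$ is the mesh size. We ask how small the correction can be if the grid may be rotated and its three mesh lengths may vary between $h$ and $2h$. As $h\to0$, the answer is $h^{3+o(1)}$ for almost every triclinic lattice, $h^{4+o(1)}$ for almost every monoclinic lattice, and zero for the other eleven Bravais types. If the grid is aligned with fixed primitive vectors, as is customary, almost every triclinic lattice needs a correction of at least $h^{3/2+o(1)}$, which exceeds the $O(h^2)$ truncation error. For smooth permittivities and wave vectors outside the reciprocal lattice, a rotated grid makes the unmodified scheme second-order accurate, except possibly on a set of triclinic lattices of Hausdorff dimension at most $11/2$ in the six-dimensional space of lattice constants. The main proof converts near-orthogonality into a point–line incidence problem and then applies Hecke operators.

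## 1. Introduction

### 1.1. Photonic Crystal

A three-dimensional photonic crystal is a dielectric medium whose permittivity $\varepsilon$ is periodic with respect to a lattice $\Lambda=A\mathbb Z^3$, where $A=[\mathbf a_1\ \mathbf a_2\ \mathbf a_3]$. The lattice has one of fourteen Bravais types. The triclinic type has six free lattice constants, and each of the two monoclinic types has four. The band structure depends on these constants, so a method that alters them computes the bands of a slightly different crystal.

### 1.2. Governing Equations

The bands at a wave vector $2\pi\mathbf k$ are the positive eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of
$$
\nabla\times\nabla\times E=\lambda\varepsilon E,\qquad E(\mathbf x+\mathbf a_i)=e^{\imath2\pi\mathbf k\cdot\mathbf a_i}E(\mathbf x),\quad i=1,2,3. \tag{1.1}
$$
Yee's scheme [17] replaces (1.1) by
$$
C^*C\mathbf e=\lambda B\mathbf e. \tag{1.2}
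$$
Here $C$ is the discrete curl on a rectangular grid, and the diagonal matrix $B$ contains the values of the permittivity at the edge midpoints.

### 1.3. Numerical Methods

Huang, Li, Li, Lin, Lin and Tian [8] extended the FFT-based null space free method for (1.2) to all Bravais lattices; see also [9, 11]. They put $\mathbf a_1$ on the $x$-axis and $\mathbf a_2$ in the $xy$-plane. They then correct the angles so that $\mathbf a_2$ and $\mathbf a_3$ end at grid points, and they list the resulting error among their future works. One can avoid the correction by changing the discretization, for example by using oblique coordinates [10]. We keep the scheme as it is and ask:

*How small can the angle correction be on a rectangular grid of mesh size $h$?*

Several related results are known. Lattices that fit a rectangular grid exactly are called virtually rectangular, and they were characterized by Fukshansky, Guerzhoy and Kühnlein [5]. Strapasson [15] approximated a lattice by lattices having an orthogonal sublattice. His construction converges to first order in general, and to second order in special cases with an integer generator matrix. The planar version of our question is close to the study of small gaps between values of binary quadratic forms [1, 14].

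In three dimensions our question becomes a system of three bilinear inequalities in nine integers. The nearest sharp result that we know is due to Ghosh, Gorodnik and Nevo [6], who treat Gram matrices of integer frames for generic *indefinite* ternary forms. Their method needs a noncompact orthogonal group, whereas ours is compact.

Theorem 3.1 determines the exact exponent for almost every lattice of each Bravais type. The main new case is the triclinic exponent $3$. Theorem 6.1 translates these results into eigenvalue errors for smooth permittivities.

### 1.4. Notations and Organization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. The letter $\sigma$ denotes an arbitrarily small positive number. The notation $X\lesssim Y$ means $X=O(Y)$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Implied constants may depend on $\sigma$ and on a fixed lattice or compact set of lattices. "Almost every" refers to Lebesgue measure on the free lattice constants.

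Section 2 formulates the problem and states the results that we quote. Section 3 states the main theorem and proves its elementary parts. Section 4 contains the counting estimate, and section 5 deduces the sharp upper bounds. Section 6 treats the band structure, and section 7 concludes.

## 2. Background

### 2.1. Primitive Translation Vectors and Fitted Grids

A *fitted grid of size $h$* consists of a matrix $\Delta=\operatorname{diag}(\delta_1,\delta_2,\delta_3)$ with $h\le\delta_i\le2h$ and a nonsingular integer matrix $M$. The grid is $\Delta\mathbb Z^3$, and the corrected translation vectors are the columns of $\Delta M$. Thus the crystal is deformed by $F=\Delta MA^{-1}$. We measure the correction by the *strain*
$$
\rho=\|F^\top F-I\|=\|FF^\top-I\|,
$$
which vanishes exactly when $F$ is an isometry. Let $\rho_\Lambda(h)$ be the infimum of $\rho$ over all fitted grids of size $h$.

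A fitted grid is *aligned* with $A$ if $M$ is upper triangular. This is the orientation used in [8]. Other grids need no new solver. Indeed, the Hermite normal form gives $V\in GL_3(\mathbb Z)$ with
$$
MV=\begin{bmatrix}n_1&m_1&m_2\\0&n_2&m_3\\0&0&n_3\end{bmatrix},\qquad 0\le m_1,m_2<n_1,\quad 0\le m_3<n_2 .
$$
So every fitted grid is aligned with another primitive basis $AV$, which may be long and skew and may depend on $h$. The decompositions in [8] use only these integers, the mesh lengths and the Bloch phases. When $\rho\le1/2$, the number of cells is $n_1n_2n_3\asymp h^{-3}$.

### 2.2. Reciprocal Lattice and Nearly Orthogonal Frames

Let $\Lambda^*=A^{-\top}\mathbb Z^3$, with Gram matrix $G=(A^\top A)^{-1}$. For a lattice $L\subset\mathbb R^d$, define
$$
\mu_L(\ell)=\min\ \max_{i\ne j}\frac{|\mathbf g_i\cdot\mathbf g_j|}{|\mathbf g_i||\mathbf g_j|}.
$$
The minimum is over linearly independent $\mathbf g_1,\dots,\mathbf g_d\in L$ of length at most $\ell$, and it is $1$ if there are none. The function $\mu_L$ is nonincreasing.

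**Lemma 2.1.** *For small $h$, we have $\rho_\Lambda(h)\le2\mu_{\Lambda^*}(1/h)$. If a grid of size $h$ has strain $\rho\le1/2$, then $\mu_{\Lambda^*}(2/h)\le2\rho$.*

*Proof.* The rows $\mathbf g_i$ of $MA^{-1}$ range over all independent triples in $\Lambda^*$, and $(FF^\top)_{ij}=\delta_i\delta_j\,\mathbf g_i\cdot\mathbf g_j$. Given vectors with $|\mathbf g_i|\le1/h$, replace them by integer multiples with lengths in $[1/(2h),1/h]$ and put $\delta_i=1/|\mathbf g_i|$. This proves the first claim. The second follows from $1/2\le\delta_i^2|\mathbf g_i|^2\le3/2$. ∎

If $L'\subset L$ has index $m$, then $\mu_L(\ell)\le\mu_{L'}(\ell)$ and $\mu_{L'}(m\ell)\le\mu_L(\ell)$. For a monoclinic lattice we may therefore pass to the conventional cell and assume that $G=G'\oplus\gamma$, where $G'$ is a $2\times2$ matrix.

### 2.3. The Space of Lattices and Three Known Theorems

Let $X_d=SL_d(\mathbb R)/SL_d(\mathbb Z)$ be the space of lattices of covolume one, with invariant probability measure $\nu$. With Haar measure suitably normalized,
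$$
\int_{X_d}\phi(L)\,\#\{g\in U:gL_0=L\}\,d\nu(L)=\int_U\phi(gL_0)\,dg \tag{2.1}
$$
for all $L_0\in X_d$, Borel sets $U\subset SL_d(\mathbb R)$ and measurable $\phi\ge0$.

We also use the following standard comparison. Let $S\subset X_d$ be invariant under orthogonal maps, and fix a compact set of positive definite Gram matrices. The matrices in this set whose lattices, rescaled to covolume one, belong to $S$ have Lebesgue measure $\lesssim\nu(S)$.

**Theorem 2.2** (Guth–Solomon–Wang [7, Theorem 1.1]). *Let $1\le W\le\delta^{-1}$. Let $\mathbb T$ be a set of $\asymp W^2$ tubes of size $\delta\times1$ in $[0,1]^2$, with $O(1)$ of them in each $W^{-1}\times1$ rectangle. If $m>\max(\delta^{1-\sigma}\#\mathbb T,1)$, then the number of $\delta$-balls centered in $\delta\mathbb Z^2$ that meet at least $m$ tubes is $\lesssim\delta^{-\sigma}m^{-3}(\#\mathbb T)^2$.*

For a prime $q$, let $T_q\phi(L)$ be the mean of $\phi(q^{-1/d}L')$ over the sublattices $L'\subset L$ of index $q$.

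**Theorem 2.3** (Clozel–Oh–Ullmo [2]; see also [16]). *Let $\theta=1/4$ if $d=2$, and let $\theta<1/2$ if $d=3$. Then*
$$
\Big\|T_q\phi-\int\phi\,d\nu\Big\|_{L^2(X_d)}\lesssim_\theta q^{-\theta}\|\phi\|_{L^2(X_d)}.
$$

**Theorem 2.4** (Fishman–Simmons [4, Theorem 1.1]). *Let $\alpha\in\mathbb R^3\setminus\mathbb Q^3$ and $\tau<3/\sqrt[3]4$. There is a sequence of rational points $(p_1/q_1,p_2/q_2,p_3/q_3)\to\alpha$ with $\max_i|\alpha_i-p_i/q_i|<(\max_iq_i)^{-\tau}$.*

## 3. Smallest angle correction on various lattices

The results for all the lattice types are collected in the following theorem.

**Theorem 3.1** (Smallest strain). *The following statements hold as $h\to0$.*

- *(a) If $\Lambda$ is neither monoclinic nor triclinic, then $\rho_\Lambda(h)=0$ for all small $h$.*
- *(b) Every monoclinic lattice has $\rho_\Lambda(h)=O(h^2)$. Almost every monoclinic lattice has $\rho_\Lambda(h)=h^{4+o(1)}$.*
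- *(c) Almost every triclinic lattice has $\rho_\Lambda(h)=h^{3+o(1)}$. For $2\le\tau<3$, the lattices for which $\rho_\Lambda(h)=O(h^\tau)$ fails form a set of Hausdorff dimension at most $7-3/\tau$ in the six-dimensional space of lattice constants.*
- *(d) Every lattice has $\rho_\Lambda(h)=O(h^{3/2})$. For each $\tau<3/\sqrt[3]4=1.889\ldots$, it has $\rho_\Lambda(h)\le h^\tau$ along a sequence $h\to0$. If $A^\top A$ has algebraic entries, then $\rho_\Lambda(h)=O(h^{2-\sigma})$ for every $\sigma>0$.*
- *(e) For almost every $A$ and every $\sigma>0$, all grids of size $h$ aligned with $A$ have strain $\gtrsim h^{3/2+\sigma}$.*

In this section we prove everything except the almost everywhere upper bounds and the dimension bound.

**Part I. Exact grids.** In the nine cubic, tetragonal and orthorhombic types, the edges of the conventional cell are orthogonal. A hexagonal lattice, with angle $2\pi/3$ between $\mathbf a_1$ and $\mathbf a_2$, contains the orthogonal vectors $\mathbf a_1$, $\mathbf a_1+2\mathbf a_2$, $\mathbf a_3$. A rhombohedral lattice contains the orthogonal vectors
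$$
\mathbf a_1-\mathbf a_2,\qquad \mathbf a_1+\mathbf a_2-2\mathbf a_3,\qquad \mathbf a_1+\mathbf a_2+\mathbf a_3 .
$$
In each case $\Lambda^*$ has finite index in a rectangular lattice, so it too contains three orthogonal vectors. Lemma 2.1 gives (a).

**Part II. Upper bounds for every lattice.** Let $L\subset\mathbb R^d$ with $d\in\{2,3\}$, and let $\ell$ be large. By Minkowski's theorem, every unit vector $\mathbf u$ admits $\mathbf g\in L\setminus\{0\}$ with
$$
|\mathbf g|\le\ell,\qquad \operatorname{dist}(\mathbf g,\mathbb R\mathbf u)\lesssim\ell^{-1/(d-1)}.
$$
The vectors $\mathbf u$ that admit such a $\mathbf g$ with $|\mathbf g|\le c\ell$ have measure
$$
\lesssim\sum_{0<|\mathbf g|\le c\ell}\ell^{-1}|\mathbf g|^{1-d}\lesssim c .
$$
For small $c$, a random orthonormal basis avoids this set with positive probability. Hence $\mu_L(\ell)\lesssim\ell^{-d/(d-1)}$. The case $d=3$ gives the first claim of (d). The case $d=2$ gives the first claim of (b), after we add a lattice vector along the monoclinic axis.

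Next, for unit vectors $\mathbf v_1,\mathbf v_2,\mathbf v_3$, consider the map
$$
SO(3)\ni O\longmapsto(\mathbf v_i\cdot O\mathbf e_i)_{i=1}^3,
$$
where $\mathbf e_i$ are the standard basis vectors. For $(\mathbf v_i)=(\mathbf e_2,\mathbf e_3,\mathbf e_1)$, it vanishes at $O=I$ and has invertible derivative there. The directions of vectors of $\Lambda$ are dense, so we can choose the $\mathbf v_i$ among them and still have a nondegenerate zero $O$.

Each plane $\mathbf v_i^\perp$ is then spanned by two vectors $\mathbf b_i,\mathbf b_i'\in\Lambda^*$. After exchanging these if necessary, $O\mathbf e_i$ is parallel to $\mathbf b_i+\alpha_i\mathbf b_i'$ for a real number $\alpha_i$. If $|\alpha_i-p_i/q_i|\le\eta$ for a small $\eta$, the vectors $q_i\mathbf b_i+p_i\mathbf b_i'$ have lengths $O(\max q_i)$ and pairwise cosines $O(\eta)$. Theorem 2.4 gives the second claim of (d); the case $\alpha\in\mathbb Q^3$ is trivial.

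The point $\alpha$ is an isolated solution of
$$
(\mathbf b_i+\alpha_i\mathbf b_i')\cdot(\mathbf b_j+\alpha_j\mathbf b_j')=0,\qquad i<j .
$$
It is therefore algebraic when $G$ is. By Roth's theorem [13], the last convergent of $\alpha_i$ with denominator at most $\ell$ then has error $O(\ell^{-2+\sigma})$. This completes (d).

**Part III. Lower bound for aligned grids.** Let $M$ be upper triangular and $\rho\le1/2$. The Gram matrix of the corrected vectors is $A^\top A+O(\rho)$. Therefore
$$
\frac{\mathbf a_1\cdot\mathbf a_j}{|\mathbf a_1|^2}=\frac{M_{1j}}{M_{11}}+O(\rho)\quad(j=2,3),\qquad |M_{11}|\lesssim h^{-1}.
$$
By the Borel–Cantelli lemma, almost every point of $\mathbb R^2$ has distance $\gtrsim q^{-3/2-\sigma}$ from $q^{-1}\mathbb Z^2$ for all $q\ge1$. This proves (e).

**Part IV. Lower bound for triclinic lattices.** Restrict $G$ to a compact set, and suppose that $\mu_{\Lambda^*}(\ell)\le\eta\le1/4$. Let $\mathbf m_i\in\mathbb Z^3$ be the coordinate vectors of a minimizing triple, and let $W$ have rows $\mathbf m_i/|\mathbf m_i|$. Near-orthogonality gives $|\det W|\gtrsim1$.

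The linear map $G\mapsto WGW^\top$ has Jacobian $|\det W|^4$, and the off-diagonal entries of $WGW^\top$ are $O(\eta)$. Each triple therefore accounts for a set of matrices $G$ of measure $O(\eta^3)$, and there are $O(\ell^9)$ triples. Take $\eta=\ell^{-3-\sigma}$ and $\ell=2^j$. The Borel–Cantelli lemma and monotonicity give $\mu_{\Lambda^*}(\ell)\gtrsim\ell^{-3-\sigma}$ for almost every $G$.

**Part V. Lower bound for monoclinic lattices.** Let $G=G'\oplus\gamma$ lie in a compact set, and suppose that $\mu_{\Lambda^*}(\ell)\le\eta=\ell^{-4-\sigma}$. Write $\mathbf m_i=(\mathbf x_i,c_i)\in\mathbb Z^2\times\mathbb Z$. After taking multiples, we have $|\mathbf m_i|\asymp\ell$ and
$$
|\mathbf x_i^\top G'\mathbf x_j+\gamma c_ic_j|\lesssim\eta\ell^2,\qquad i\ne j. \tag{3.1}
$$
Put $\Delta_{ij}=\det[\mathbf x_i\ \mathbf x_j]$. Since $|\det[\mathbf m_1\ \mathbf m_2\ \mathbf m_3]|\gtrsim\ell^3$, we may assume that $|\Delta_{12}|\gtrsim\ell^2$. We fix $\gamma$ and bound the measure of the possible $G'$.

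**Case I:** $\Delta_{13}\Delta_{23}\ne0$. The three linear forms in $G'$ have determinant $\pm\Delta_{12}\Delta_{13}\Delta_{23}$. So (3.1) holds on a set of measure $\lesssim\eta^3\ell^4/|\Delta_{13}\Delta_{23}|$. Given $\mathbf x_1$ and $\mathbf x_2$, the integers $\Delta_{13},\Delta_{23}$ determine $\mathbf x_3$. The total measure is $\lesssim\ell^{11}\eta^3\log^2\ell$.

**Case II:** $\mathbf x_3\ne0$ is parallel to $\mathbf x_1$ or $\mathbf x_2$, say to $\mathbf x_2$. The inequalities for $(i,j)=(1,2)$ and $(2,3)$ hold on a set of measure $\lesssim\eta^2\ell/|\mathbf x_3|$. The total measure is $\lesssim\ell^8\eta^2\log\ell$.

**Case III:** $\mathbf x_3=0$. Then $|c_3|\asymp\ell$, and (3.1) forces $c_1=c_2=0$ for large $\ell$. The remaining condition involves only $\mathbf x_1$ and $\mathbf x_2$. The total measure is $\lesssim\ell^4\eta$.

All three bounds are summable over $\ell=2^j$. Thus $\mu_{\Lambda^*}(\ell)\gtrsim\ell^{-4-\sigma}$ almost everywhere. By Lemma 2.1, Parts IV and V prove the lower bounds in (c) and (b).

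## 4. Counting nearly orthogonal frames

To attain the bound of Part IV, we must show that different frames seldom serve the same lattice. In the coordinates given by one frame, the lattice becomes a lattice $Z\supset\mathbb Z^3$, and the metric becomes almost diagonal. We count the other frames on average over this diagonal metric.

Throughout this section, $N$ is large and $\eta=1/N$.

### 4.1. Admissible lattices

Call $Z\supset\mathbb Z^3$ *admissible* if its index is a prime $p\in[N,1.01N]$ and
$$
\langle z_1\rangle\langle z_2\rangle\langle z_3\rangle\ge N^{-1-\sigma}\qquad\text{for all }z\in Z\setminus\mathbb Z^3. \tag{4.1}
$$
Conditions of this kind are familiar from the theory of good lattice points [12].

**Lemma 4.1.** *There are $\gtrsim N^3/\log N$ admissible lattices. Each has $O(N^\sigma)$ points in any axis-parallel box with sides $O(1)$ and volume $O(\eta)$.*

*Proof.* Consider the $(p-1)^2$ lattices $\mathbb Z^3+\mathbb Z(1,a,b)/p$ with $1\le a,b<p$. If (4.1) fails, there are nonzero integers $k_i$ with
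$$
|k_i|\le p/2,\qquad |k_1k_2k_3|\lesssim N^{2-\sigma},\qquad (k_2,k_3)\equiv k_1(a,b)\pmod p .
$$
There are $O(N^{2-\sigma}\log^2N)$ such triples, and each determines $(a,b)$. The first claim follows from the prime number theorem.

For the second claim, cut the box into $O(N^\sigma)$ boxes with sides less than $1$ and volume less than $N^{-1-\sigma}$. By (4.1), each contains at most one point of $Z$. ∎

### 4.2. A third moment estimate

**Lemma 4.2.** *Fix $c_0\ge1$ and let $0<r\le1$. Consider finitely many points $(\xi,\zeta)\in[0,4]\times[0,Y]$, counted with multiplicity, with at most $K$ in each axis-parallel square of side $r$. Let $\psi(s,s')$ count those with $|\zeta-s\xi-s'|\le c_0r^2$. Then*
$$
\int_{-c_0}^{c_0}\int_{\mathbb R}\psi(s,s')^3\,ds'\,ds\lesssim(1+Y)K^3r^{-\sigma}.
$$

*Proof.* Cover the rectangle by $O(1+Y)$ squares of side $4$. Each strip meets $O(1)$ of them, so it suffices to treat one square. Split its points into $O(K)$ sets that are $r$-separated. By the triangle inequality in $L^3$, it suffices to treat one such set. We enlarge it to a maximal $r$-separated set, which has $\asymp r^{-2}$ points.

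In the $(s,s')$-plane, each point defines a tube of width $\asymp r^2$ in a fixed bounded region. Two tubes lie in a common strip of width $O(r)$ only if their points are within $O(r)$ of each other. After a fixed rescaling, Theorem 2.2 applies with $\delta\asymp r^2$ and $W\asymp r^{-1}$.

Thus, for any $\sigma'>0$, the set $\{\psi\ge m\}$ has area $\lesssim\delta^{-\sigma'}m^{-3}$ once $m$ exceeds a constant multiple of $\delta^{-\sigma'}$. Smaller values of $\psi$ contribute $O(\delta^{-3\sigma'})$ to the integral. Sum over dyadic $m\lesssim r^{-2}$ and take $\sigma'=\sigma/6$. ∎

### 4.3. The number of competing frames

For an admissible $Z$, let $\mathcal R(Z)$ be the set of real matrices $R$ such that $\|R-I\|\le1/10$ and $R^{-1}Z$ is admissible. The columns of $R$ lie in $Z$, so this set is finite. Let $J(R)$ be the Lebesgue measure of the set of $d\in[1/2,2]^3$ for which $D=\operatorname{diag}(d)$ satisfies
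$$
|(R^\top DR)_{ij}|\le10\eta,\qquad i\ne j. \tag{4.2}
$$

**Theorem 4.3** (Competing frames). *Uniformly over admissible $Z$,*
$$
\sum_{R\in\mathcal R(Z)}J(R)\lesssim N^{5\sigma}.
$$

*Proof.* We discard all $R$ with $J(R)=0$ and write $R=[x\ y\ z]$.

**Part I. Matrices with a zero entry.** By (4.1), a column with a zero entry lies in $\mathbb Z^3$. Since $R$ is close to $I$, this column equals $\mathbf e_i$ for some $i$. By (4.2), the other two columns have $i$-th entry $O(\eta)$. Lemma 4.1 shows that there are $O(N^{2\sigma})$ such matrices, and each has $J(R)\lesssim1$.

**Part II. Separation of the columns.** In the remaining matrices, all entries have absolute value in $[1/p,1.1]$. Sort these matrices by the signs and dyadic sizes of their entries. This gives $O(\log^9N)$ classes. Fix a class $\mathcal C$ and a member $[x^0\ y^0\ z^0]$ of it.

For $R\in\mathcal C$, change variables from $d$ to
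$$
\kappa_k=d_k\,\frac{x_ky_kz_k}{x_k^0y_k^0z_k^0}\in[1/16,16],\qquad k=1,2,3 .
$$
The Jacobian is $\asymp1$. With $t_k=y_k^0z_k^0$, we have
$$
y^\top Dz=\sum_k\kappa_kt_k\frac{x_k^0}{x_k}. \tag{4.3}
$$
For fixed $\kappa$, the right side depends only on the column $x$. In the same way, $x^\top Dz$ depends only on $y$, and $x^\top Dy$ only on $z$. Geometrically, (4.3) reflects the classical fact that two self-polar triangles of a conic are inscribed in a second conic, which coordinatewise inversion maps to a line.

Let $f_1(\kappa)$ count the vectors $x$ that occur as first columns in $\mathcal C$ and make the right side of (4.3) at most $10\eta$ in absolute value. Define $f_2$ and $f_3$ similarly. Then
$$
\sum_{R\in\mathcal C}J(R)\lesssim\int_{[1/16,16]^3}f_1f_2f_3\,d\kappa .
$$
By Hölder's inequality and symmetry, it suffices to prove
$$
\int_{[1/16,16]^3}f_1^3\,d\kappa\lesssim N^{4\sigma}. \tag{4.4}
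$$

Name the indices $a,b,c$ so that $|t_a|\le|t_b|\le|t_c|$, and put
$$
t=|t_c|,\qquad t_*=\max(|t_a|,\eta),\qquad \chi=t_*/t,\qquad r=(\eta/t_*)^{1/2}.
$$
Since $t\ge|y_2^0z_2^0|\gtrsim\eta$, we have $\chi\lesssim1$. Also $N^{-1/2}\lesssim r\le1$ and $\chi r^2=\eta/t$.

To each first column $x$ we attach the point
$$
(\xi,\zeta)=\left(\frac{x_a^0/x_a}{x_b^0/x_b},\ \frac{x_c^0/x_c}{x_b^0/x_b}\right)\in[1/4,4]^2 .
$$
The columns counted by $f_1(\kappa)$ satisfy
$$
|\zeta-\chi s\xi-s'|\lesssim\chi r^2,\qquad\text{where}\quad s=-\frac{\kappa_at_a}{\kappa_ct_c\chi},\quad s'=-\frac{\kappa_bt_b}{\kappa_ct_c}. \tag{4.5}
$$
Note that $|s|\lesssim1$.

**Part III. Spacing of the points.** We claim that a rectangle with sides $r$ in $\xi$ and $\chi r$ in $\zeta$ contains the points of only $O(N^\sigma)$ first columns.

Fix one such column $x$, a matrix $R=[x\ y\ z]\in\mathcal C$, and a $D$ satisfying (4.2). Let $x'$ be any first column whose point is in the same rectangle, and put $\varphi_k=x_k'/x_k\in[1/2,2]$. Since $\varphi_a/\varphi_b=\xi/\xi'$ and $\varphi_c/\varphi_b=\zeta/\zeta'$, we have
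$$
|\varphi_a-\varphi_b|\lesssim r,\qquad|\varphi_c-\varphi_b|\lesssim\chi r .
$$
Write $x'=Rw$. Then $w$ belongs to the admissible lattice $R^{-1}Z$, and $|w|\lesssim1$. We compute $y^\top Dx'$ in two ways:
$$
w_2\,y^\top Dy+O(\eta)=\varphi_b\,y^\top Dx+d_ax_ay_a(\varphi_a-\varphi_b)+d_cx_cy_c(\varphi_c-\varphi_b).
$$
The same identity holds with $z,w_3$ in place of $y,w_2$. Put $P=\max_k|x_ky_k|$ and $Q=\max_k|x_kz_k|$. It follows that
$$
|w_2|\lesssim W_2:=\eta+r(|x_ay_a|+\chi P),\qquad |w_3|\lesssim W_3:=\eta+r(|x_az_a|+\chi Q).
$$

We next show that $PQ\lesssim t$. All products $|y_kz_k|$ are $O(t)$, and $y_2,z_3\asymp1$. Hence $|y_3|,|z_2|\lesssim t$. The relation $x^\top Dy=O(\eta)$ gives $|x_2y_2|\lesssim|y_1|+t$, so $P\lesssim|y_1|+t$. Likewise, $x^\top Dz=O(\eta)$ gives $Q\lesssim|z_1|+t$. Thus $PQ\lesssim|y_1z_1|+t\lesssim t$.

Using $|x_ay_a|\le P$, $|x_az_a|\le Q$ and $\chi\lesssim1$, we obtain
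$$
W_2W_3\lesssim\eta+r^2\big(|y_az_a|+\chi PQ\big)\lesssim\eta+r^2t_*=2\eta .
$$
So $w$ lies in a fixed box with sides $O(1)$ and volume $O(\eta)$. Lemma 4.1, applied to $R^{-1}Z$, proves the claim.

**Part IV. Proof of (4.4).** There are two cases.

**Case I:** $|t_a|<\eta$. Then $r=1$, and (4.5) confines $\zeta$ to an interval of length $O(\chi)$. Part III gives $f_1\lesssim N^\sigma$ everywhere.

**Case II:** $|t_a|\ge\eta$. Condition (4.2) for $[x^0\ y^0\ z^0]$ gives $|t_c|\lesssim|t_a|+|t_b|+\eta\lesssim|t_b|$. Hence $s=\pm\kappa_a/\kappa_c$, and $s'$ is $\kappa_b/\kappa_c$ times a constant of size $\asymp1$. The image of $d\kappa$ under $\kappa\mapsto(s,s')$ therefore has bounded density.

Now divide $\zeta$ and $s'$ by $\chi$. By Part III and (4.5), Lemma 4.2 applies with $Y=4/\chi$ and $K\lesssim N^\sigma$. The change of the variable $s'$ contributes a factor $\chi$, so
$$
\int f_1^3\,d\kappa\lesssim\chi(1+4/\chi)N^{3\sigma}r^{-\sigma}\lesssim N^{4\sigma}.
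$$

This proves (4.4). Summing over the classes completes the proof. ∎

## 5. Hecke Operators and the Sharp Upper Bounds

Second moments will give a set of good lattices whose measure is not too small. The following standard expansion argument enlarges such a set.

**Lemma 5.1.** *Suppose that $\mu_L(\ell)\le\eta$ on a set $E\subset X_d$ with $\nu(E)>0$. For every prime $q$,*
$$
\nu\{L:\mu_L(q^{1/d}\ell)>\eta\}\lesssim q^{-2\theta}/\nu(E).
$$

*Proof.* Such an $L$ has no sublattice $L'$ of index $q$ with $q^{-1/d}L'\in E$. Thus $T_q\mathbf 1_E(L)=0$. Apply Theorem 2.3 and Chebyshev's inequality. ∎

### 5.1. Triclinic lattices

**Theorem 5.2.** *For large $N$, the set $E_N=\{L\in X_3:\mu_L(2N^{1/3})\le2/N\}$ has measure $\gtrsim N^{-6\sigma}$.*

*Proof.* Put $\eta=1/N$ and
$$
U=\{g\in SL_3(\mathbb R):\|g-I\|\le1/100,\ |(g^\top g)_{ij}|\le\eta\text{ for }i\ne j\}.
$$
The three off-diagonal entries of $g^\top g$ define a submersion, so $\operatorname{vol}U\asymp\eta^3$.

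Let $\Phi(L)$ count the pairs $(Z,g)$ with $Z$ admissible, $g\in U$ and $L=p^{1/3}gZ$, where $p$ is the index of $Z$. If $\Phi(L)>0$, the columns of $p^{1/3}g$ show that $L\in E_N$. Let $\mathcal N$ be the number of admissible lattices. By (2.1),
$$
\int\Phi\,d\nu\asymp\mathcal N\eta^3,\qquad\int\Phi^2\,d\nu=\sum_Z\int_U\Phi(p^{1/3}gZ)\,dg .
$$

Suppose that $(Z',g')$ is counted by $\Phi(p^{1/3}gZ)$, and put $R=(p'/p)^{1/3}g^{-1}g'$. Then $R^{-1}Z=Z'$ and $\|R-I\|\le1/10$, so $R\in\mathcal R(Z)$. Given $Z$ and $g$, the matrix $R$ determines $(Z',g')$. Let $D(g)$ be the diagonal part of $g^\top g$. From $R^\top g^\top gR=(p'/p)^{2/3}g'^\top g'$, we get
$$
|(R^\top D(g)R)_{ij}|\le5\eta,\qquad i\ne j. \tag{5.1}
$$

For fixed $R$, the matrices $g\in U$ satisfying (5.1) have volume $\lesssim\eta^3J(R)$. To see this, consider $(g,u)\mapsto u\,g^\top g$ with $1\le u\le3/2$. This is a submersion into the symmetric matrices, so the image measure has bounded density. The image matrices have off-diagonal entries $O(\eta)$, and their diagonals lie in $[1/2,2]^3$ and satisfy (4.2).

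Theorem 4.3 now gives $\int\Phi^2\,d\nu\lesssim\mathcal N\eta^3N^{5\sigma}$. By the Cauchy–Schwarz inequality and Lemma 4.1,
$$
\nu(E_N)\ge\frac{(\int\Phi\,d\nu)^2}{\int\Phi^2\,d\nu}\gtrsim\mathcal N\eta^3N^{-5\sigma}\gtrsim N^{-6\sigma}.\qquad∎
$$

*Proof of Theorem 3.1(c).* Fix $2\le\tau<3$ and put $\beta=3/\tau-1>0$. For $N=2^j$, choose a prime $q\asymp N^\beta$ and set $\ell_N=(qN)^{1/3}\asymp N^{1/\tau}$. Lemma 5.1, with $\theta$ close to $1/2$, shows that
$$
S_N=\{L\in X_3:\mu_L(2\ell_N)>2/N\}
$$
has measure $\lesssim N^{-\beta+7\sigma}$.

Within a fixed compact set of Gram matrices, let $S_N'$ consist of those whose lattice $L$, rescaled to covolume one, has $\mu_L(3\ell_N)>3/N$. A change of size $c/N$ in $G$ changes all cosines by $O(c/N)$ and all lengths by a factor $1+O(c/N)$. For small $c$, the whole $c/N$-neighborhood of $S_N'$ therefore gives lattices in $S_N$. This neighborhood has Lebesgue measure $\lesssim N^{-\beta+7\sigma}$.

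Consequently, $S_N'$ can be covered by $O(N^{6-\beta+7\sigma})$ balls of radius $1/N$. The matrices that belong to infinitely many $S_N'$ thus form a set of Hausdorff dimension at most $6-\beta+7\sigma$. For all other matrices in the compact set, monotonicity gives $\mu_{\Lambda^*}(\ell)=O(\ell^{-\tau})$.

Let $\sigma\to0$, exhaust the Gram matrices by compact sets, and apply Lemma 2.1. We obtain the dimension bound $6-\beta=7-3/\tau$. It is less than $6$, so the exceptional set is null. Letting $\tau\to3$ and using Part IV of section 3 completes the proof. ∎

### 5.2. Monoclinic lattices

In the plane, Córdoba's $L^2$ argument for strips [3] replaces section 4.

*Proof of Theorem 3.1(b).* Let $\eta=\ell^{-4}$. Let $r=a/b$ and $r'=a'/b'$ range over the reduced fractions in $[1,2]$ with denominators at most $\ell$. We have
$$
\begin{bmatrix}a&b\end{bmatrix}\begin{bmatrix}1&u\\u&v\end{bmatrix}\begin{bmatrix}-a'\\b'\end{bmatrix}=bb'\big(v+(r-r')u-rr'\big).
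$$
Consider the strips
$$
\{(u,v):|u|\le1/4,\ |v+(r-r')u-rr'|\le\eta\}.
$$
Their points give Gram matrices in a fixed compact set of positive definite matrices. Each such matrix has two integer vectors of length $O(\ell)$ with cosine $O(\eta)$.

There are $\asymp\ell^4$ pairs $(r,r')$, and they are $\ell^{-2}$-separated. The map $(r,r')\mapsto(r-r',rr')$ is bi-Lipschitz on $[1,2]^2$. Hence two strips whose parameters are at distance $w$ meet in area $\lesssim\eta^2/w$. For a fixed strip, separation gives $\sum1/w\lesssim\ell^4$, where the sum is over the other strips.

The sum $\Phi$ of the indicator functions therefore satisfies
$$
\int\Phi\asymp1,\qquad\int\Phi^2\lesssim\ell^4(\eta+\eta^2\ell^4)\lesssim1 .
$$
So the union of the strips has area $\gtrsim1$. Thus $\mu_L(c\ell)\le c\ell^{-4}$ on a subset of $X_2$ of measure $\gtrsim1$, for a constant $c$.

Apply Lemma 5.1 with $q\asymp\ell^\sigma$, and then the Borel–Cantelli lemma with $\ell=2^j$. Since $\sigma$ is arbitrary, almost every planar lattice has $\mu_L(\ell)\le\ell^{-4+o(1)}$. Adding a vector along the monoclinic axis gives the upper bound in (b). Part V of section 3 gives the matching lower bound. ∎

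## 6. Accuracy of the Band Structure

For a fitted grid, let $\lambda_j^h$ be the positive eigenvalues of (1.2) for the corrected crystal. Its permittivity is $\varepsilon\circ F^{-1}$, and its wave vector is $2\pi F^{-\top}\mathbf k$.

**Theorem 6.1** (Eigenvalue error). *Let $\varepsilon$ be positive, $\Lambda$-periodic and $C^\infty$, and let $\mathbf k\notin\Lambda^*$. For each fixed $j$ and all fitted grids with $h+\rho$ small enough,*
$$
|\lambda_j^h-\lambda_j|\lesssim h^2+\rho .
$$
*Suppose further that $\varepsilon\equiv1$ and that the vectors of $\mathbf k+\Lambda^*$ have distinct lengths, as holds for almost every $\mathbf k$. Then there is a fixed $j_0$ such that*
$$
\max_{j\le j_0}|\lambda_j^h-\lambda_j|\asymp h^2+\rho .
$$
*The constants may depend on $\Lambda$, $\varepsilon$, $\mathbf k$ and $j$, but not on the grid.*

*Proof.* The upper bound uses the usual consistency and compactness argument. Apply an isometry to the grid and the corrected crystal so that $F$ is symmetric positive definite. Then $F=I+O(\rho)$. Let $\mathbf o_1,\mathbf o_2,\mathbf o_3$ be the grid axes.

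We identify fields with their Fourier coefficients on $\Xi=\mathbf k+\Lambda^*$. The discrete fields are spanned by the samples of the waves $e^{\imath2\pi F^{-1}\xi\cdot\mathbf x}$ with $\xi$ in
$$
\Xi_h=\{\xi\in\Xi:-\tfrac12\le\delta_i\,\mathbf o_i\cdot F^{-1}\xi<\tfrac12,\ i=1,2,3\}.
$$
On these waves, $C$ and $C^*$ act by $\imath2\pi\,\mathbf s(\xi)\times$, where
$$
\mathbf s(\xi)=\sum_i\frac{\sin(\pi\delta_i\,\mathbf o_i\cdot F^{-1}\xi)}{\pi\delta_i}\,\mathbf o_i=\xi+O(\rho|\xi|+h^2|\xi|^3),\qquad|\mathbf s(\xi)|\asymp|\xi|. \tag{6.1}
$$
The matrix $B^{-1}$ acts by convolution with the Fourier coefficients of $1/\varepsilon$, followed by aliasing into $\Xi_h$.

The numbers $\lambda_j$ and $\lambda_j^h$ are the positive eigenvalues of $\mathcal A=\nabla\times\varepsilon^{-1}\nabla\times$ and $\mathcal A_h=CB^{-1}C^*$. Let $\mathcal T$ and $\mathcal T_h$ be their pseudoinverses, and let $\Pi$ and $\Pi_h$ be the orthogonal projections onto their ranges. We extend the discrete operators by zero outside $\Xi_h$. On each mode, $\Pi$ projects onto $\xi^\perp$, and $\Pi_h$ projects onto $\mathbf s(\xi)^\perp$ when $\xi\in\Xi_h$.

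For a fixed smooth $u$, truncation and aliasing involve only frequencies $|\xi|\gtrsim1/h$. They contribute less than any power of $h$. Hence (6.1) gives, in $L^2$,
$$
(\Pi_h-\Pi)u=O(h^2+\rho),\qquad(\mathcal A_h-\mathcal A)u=O(h^2+\rho).
$$
On its range, each of $\mathcal A$ and $\mathcal A_h$ has quadratic form $\gtrsim\sum|\xi|^2|u_\xi|^2$. So $\mathcal T$ and $\mathcal T_h$ are uniformly bounded from $L^2$ to $H^1$.

If $f$ is smooth, then $u=\mathcal Tf$ is smooth by elliptic regularity. The identity $\mathcal T_hf-\Pi_hu=\mathcal T_h(\Pi_hf-\mathcal A_hu)$ now yields
$$
(\mathcal T_h-\mathcal T)f=O(h^2+\rho). \tag{6.2}
$$
By self-adjointness and the $H^1$ bound, both pseudoinverses have norm $O(1/K)$ on the modes $|\xi|>K$. Together with (6.2), this gives $\|\mathcal T_h-\mathcal T\|\to0$ as $h+\rho\to0$. Thus the eigenvalues converge with their multiplicities.

Let $\lambda$ have multiplicity $m$. Applying (6.2) to its eigenspace shows that $\mathcal T_h$ has at least $m$ eigenvalues within $O(h^2+\rho)$ of $1/\lambda$. These must be the $m$ eigenvalues converging to $1/\lambda$, which proves the upper bound.

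If $\varepsilon\equiv1$, the exact and discrete eigenvalues are $4\pi^2|\xi|^2$ and $4\pi^2|\mathbf s(\xi)|^2$, each counted twice. Choose $j_0$ to include the modes in $S=\mathbf k+A^{-\top}\{0,\dots,4\}^3$. Since the lengths are distinct, the corresponding eigenvalues have matching indices when $h+\rho$ is small. On $S$,
$$
|\mathbf s(\xi)|^2-|\xi|^2=\xi^\top(F^{-2}-I)\xi-\frac{\pi^2}3\sum_i\delta_i^2(\mathbf o_i\cdot\xi)^4+O(h^2\rho+h^4).
$$
The maximum absolute value on $S$ is a norm on polynomials of degree at most four. The quadratic part above has size $\asymp\rho$, and the quartic part has size $\asymp h^2$. Equivalence of norms gives the lower bound. ∎

Combining Theorems 3.1 and 6.1 gives the following.

**Corollary 6.2.**

- *(i) Outside a set of triclinic lattices of Hausdorff dimension at most $11/2$, every lattice has fitted grids of all small sizes $h$ on which $\lambda_j^h-\lambda_j=O(h^2)$ for every smooth positive periodic $\varepsilon$, every $\mathbf k\notin\Lambda^*$ and every $j$.*
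- *(ii) Let $\varepsilon\equiv1$. For almost every $A$ and $\mathbf k$, every family of grids aligned with $A$ whose strains tend to zero has $\max_{j\le j_0}|\lambda_j^h-\lambda_j|\gtrsim h^{3/2+\sigma}$ for each $\sigma>0$.*

## 7. Concluding Remarks

The main conclusions are as follows.

1. The smallest angle correction is $h^{3+o(1)}$ for almost every triclinic lattice and $h^{4+o(1)}$ for almost every monoclinic lattice. It vanishes for small $h$ in the other eleven types.
2. For almost every triclinic lattice, a grid aligned with a fixed primitive basis cannot have strain $O(h^2)$, however its mesh lengths are chosen in $[h,2h]$.
3. For almost every lattice and smooth permittivity, rotating the grid gives second-order eigenvalues at wave vectors outside the reciprocal lattice. The matrix $B$ stays diagonal, and the solver of [8] still applies.

Three questions are left for future work.

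1. We have not proved that *every* triclinic lattice has $\rho_\Lambda(h)=O(h^2)$. Theorem 3.1(d) contains our bounds for individual lattices.
2. The proof of the exponent $3$ gives no fast procedure for finding the grid. The continued fraction construction in section 3 is explicit, but its proved rates are lower.
3. Theorem 3.1 does not depend on the material, but Theorem 6.1 assumes smoothness. Material interfaces introduce a separate error. We have not compared the two errors numerically at practical mesh sizes.
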